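# A Ginibre–Poisson Transition for Almost Normal Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complex $N\times N$ matrices with weight $\exp(-\mathrm{Tr}M^\dagger M-g\,\mathrm{Tr}[M,M^\dagger]^2)$, known as Hoppe's model, are studied with $g$ depending on $N$. If $g/N^2\to\infty$, the eigenvalues near a typical point converge to a Poisson process. If $(\log N)^C/N\le g\le N^2/(\log N)^C$, with $C$ a large constant, their density obeys a hemisphere law. In this range the eigenvalues near a typical point, unfolded by a sample-dependent scale, converge to the Ginibre process. The penalty at which cubic repulsion is lost is thus $N^2$, up to a power of $\log N$.

## I. Introduction

Complex eigenvalues of random matrices repel each other. For Ginibre's ensemble [1] the local limit is the determinantal process with kernel $\pi^{-1}e^{z\bar w-|z|^2/2-|w|^2/2}$, whose nearest neighbor spacing density starts as $2s^3$. For independent points it starts as $2s$. This contrast is used to detect chaos in dissipative quantum systems [2].

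Oas [3] showed that the repulsion is at least cubic for normal matrices with rotationally symmetric weights. The Ginibre limit has since been proved in the bulk for normal matrix models [4], for matrices with independent entries [5], and under various conditions for matrices with a Gaussian component [5,6]. To generate normal matrices numerically, Oas started from a Gaussian matrix and drove $\mathrm{Tr}[M,M^\dagger]^2$ below a threshold. This raises the question of whether a typical matrix with a small commutator has cubic repulsion. We pose it for the ensemble
$$P_N(M)=C\exp\left(-\mathrm{Tr}M^\dagger M-g\,\mathrm{Tr}[M,M^\dagger]^2\right).\tag{1}$$

Written for the Hermitian and anti-Hermitian parts of $M$, this is Hoppe's two-matrix model [7]. It is usually studied with $gN$ fixed. For large $gN$ a hemisphere density was proposed in [8] and examined further in [9]. Rigorous global results, with $N\to\infty$ taken first, are in [10]. Feinberg, Riser, Scalettar and Zee [11] identified the singular values as a Fermi gas related to that of [12], and observed numerically a crossover of their spacings to Poisson statistics. They also noted that $g\to\infty$ does not give the usual normal ensemble. We know of no published local limit theorem for the complex eigenvalues of (1) with $g>0$.

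Here both phases are established. For $g/N^2\to\infty$, the statistics near a point chosen uniformly in a fixed disc are Poisson (Theorem 1). For
$$(\log N)^{3000}/N\le g\le N^2/(\log N)^{3000},\tag{2}$$
the statistics near a uniformly chosen point of the limiting support are Ginibre, after unfolding by an explicit scale that depends on the sample (Theorem 2). The exponent is not optimized. Cubic repulsion therefore survives while $gN$ grows almost to $N^3$.

Section II treats the Hermitian part of $M$, and section III the Poisson phase. Section IV obtains the small singular values of $M-z$ and the eigenvalue density. Section V treats the singular vectors and derives the Ginibre limit.

## II. Probability Distribution, Hermitian Part

We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms, and "w.h.p." for "with probability tending to one". Set
$$\theta=\frac{N}{\sqrt{2g}},\qquad a=\frac1{2\sqrt g},\qquad R_0=\Big(\frac{3\pi N}{4\sqrt g}\Big)^{1/3}.\tag{3}$$

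Let $M=X+iY$ with $X,Y$ Hermitian. In an eigenbasis of $X$, with eigenvalues $\lambda_i$, we have $\mathrm{Tr}[M,M^\dagger]^2=4\sum(\lambda_i-\lambda_j)^2|Y_{ij}|^2$. Put a coefficient $b$ in front of $\mathrm{Tr}M^\dagger M$, integrate out $Y$ as in [7], and rescale $\lambda$. The total mass is proportional to
$$b^{-N}\int e^{-\sum\lambda_i^2}\prod_{i<j}\frac{(\lambda_i-\lambda_j)^2}{(\lambda_i-\lambda_j)^2+b^2a^2}\,d\lambda .\tag{4}$$
At $b=1$ the density of $\lambda$ is thus proportional to $e^{-\sum\lambda_i^2-\mathcal U}$, where
$$\mathcal U=\sum_{i<j}u(\lambda_i-\lambda_j),\qquad u(x)=\log(1+a^2/x^2),\qquad \int u=2\pi a .$$

Differentiating (4) in $b$ gives $E\,\mathrm{Tr}M^\dagger M\le N+2E\,\mathcal U$. The factor $e^{-\mathcal U}$ lowers the mean of $\mathcal U$, which for independent Gaussians is at most $N^2a\sqrt{\pi/2}$. Hence
$$E\,\mathrm{Tr}M^\dagger M\le N+\sqrt\pi\,N\theta .\tag{5}$$
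Dilating $M$ in (1) gives $E\,\mathrm{Tr}M^\dagger M+2gE\,\mathrm{Tr}[M,M^\dagger]^2=N^2$, so
$$E\,\mathrm{Tr}[M,M^\dagger]^2\le\theta^2.\tag{6}$$

For the rest of this section assume (2). Then $R_0\to\infty$ and $\alpha=a/R_0\to0$. Let $\nu_N$ be the empirical measure of $y_i=\lambda_i/R_0$. The functional $I(\nu)=\int y^2\nu+\frac23\int\nu^2$ on probability densities has the unique minimizer $\nu_*=\frac34(1-y^2)_+$. Jensen's inequality with trial law $\nu_*^{\otimes N}$ gives
$$\int e^{-\sum\lambda_i^2-\mathcal U}dy\ge e^{-NR_0^2I(\nu_*)-O(N)} .$$

In the other direction, bound $u$ below by $\log\frac{x^2+a^2}{x^2+a^2/R_0^2}$ and include the terms $i=j$, at a cost $N\log R_0$. Fourier transformation yields
$$\sum\lambda_i^2+\mathcal U\ge\sum y_i^2+NR_0^2\,(I_N(\nu_N)-o(1)),$$
$$I_N(\nu)=(1-R_0^{-2})\int y^2d\nu+\frac1{3\pi}\int|\hat\nu(p)|^2\,\frac{e^{-\alpha|p|/R_0}-e^{-\alpha|p|}}{\alpha|p|}\,dp .$$
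By tightness and Fatou's lemma, the infimum of $I_N$ outside any weak neighborhood of $\nu_*$ has lower limit greater than $I(\nu_*)$. So $\nu_N\to\nu_*$ in probability, and $\int y^2d\nu_N$ is bounded w.h.p. By rotation invariance this holds for the Hermitian part of every $e^{i\varphi}M$.

Now divide $X$ and $Y$ by $R_0$. By (6), $\|[X,Y]\|_2=o(\sqrt N)$ in probability. Cut the real line into intervals of length $w$ with a uniform random shift. Round the eigenvalues of $X$ down to the endpoints, and delete the entries of $Y$ joining different intervals. The resulting matrices commute. The squared errors are at most $Nw^2$ and, on average over the shift, $\|Y\|_2\|[X,Y]\|_2/w$. Letting $w\to0$ slowly, we get a normal matrix $M'$ with
$$\|M/R_0-M'\|_2=o(\sqrt N)\quad\text{in probability}.\tag{7}$$
By the Hoffman–Wielandt and Cramér–Wold theorems, the eigenvalue distribution of $M'$ tends to the law all of whose marginals are $\nu_*$. This is the hemisphere law
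$$h(w)=\frac3{2\pi}\sqrt{(1-|w|^2)_+}\,.$$

## III. Level Statistics at Strong Penalty

Let $Z=(z_1,\dots,z_N)$ be the eigenvalues of $M$ in random order. We first show that every smooth, Lipschitz, convex, symmetric function $\phi$ on $\mathbb C^N=\mathbb R^{2N}$ satisfies
$$E\,\Delta\phi(Z)\le 2E\,Z\cdot\nabla\phi(Z).\tag{8}$$

Put $\Phi(M)=\phi(Z)$. Where the eigenvalues are distinct, $\Phi$ is a convex function of holomorphic functions, hence plurisubharmonic. Being continuous, it is plurisubharmonic everywhere. So $\Delta\Phi$ is a positive measure and $\nabla\Phi$ is locally integrable.

At a matrix with distinct eigenvalues, compute $\Delta\Phi$ in a Schur basis. The diagonal entries contribute $\Delta\phi(Z)$, and every other complex entry contributes a nonnegative amount. Thus $\Delta\Phi\ge\Delta\phi(Z)$. (The exact expression involves the eigenvector overlaps, as in the dynamics of [13].)

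Since $dz_j=\mathrm{Tr}(\Pi_j\,dM)$, with $\Pi_j$ the eigenprojections, $(\nabla\Phi)^\dagger$ commutes with $M$. The derivative of $[M,M^\dagger]$ along $\nabla\Phi$ is therefore zero. Integrate $\Delta\Phi$ by parts against (1), using a radial cutoff. The penalty drops out, and only $2M\cdot\nabla\Phi=2Z\cdot\nabla\phi$ remains. This proves (8).

Next we use a transport argument in the manner of [14]. Let $p$ be the density of $Z$, which is positive almost everywhere, and let $p_0=\pi^{-N}e^{-|Z|^2}$. By the theorems of Brenier and McCann [15], there is a convex $\phi$, unique up to a constant, whose gradient carries $p$ to $p_0$. It satisfies $p=p_0(\nabla\phi)\det D^2\phi$ almost everywhere, with $D^2\phi$ the Alexandrov Hessian. Uniqueness makes $\phi$ symmetric.

Apply (8) to mollifications of the infimal convolutions of $\phi$ with $n|\cdot|$. These convolutions equal $\phi$ on growing balls and have gradient at most $|\nabla\phi|$. Fatou's lemma and dominated convergence then extend (8) to $\phi$. Since $E|\nabla\phi|^2=N$, this gives $E\Delta\phi\le E|Z|^2+N$. Also $\log\det D^2\phi\le\Delta\phi-2N$. Consequently
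$$H(p|p_0)=E\left[|Z|^2-|\nabla\phi|^2+\log\det D^2\phi\right]\le2(E|Z|^2-N)\le2\sqrt\pi\,N\theta ,$$
by Schur's inequality $|Z|^2\le\mathrm{Tr}M^\dagger M$ and (5).

Finally take a continuous $f\ge0$ of compact support. Let $F(Z)$ be the average of $\exp[-\sum_jf(\sqrt Ne^{-|z|^2/2}(z_j-z))]$ over $z$ in a fixed disc. Moving one $z_j$ changes $F$ by $O(1/N)$. The bounded differences inequality and the entropy inequality give $|E_pF-E_{p_0}F|=O(\sqrt\theta)$. Under $p_0$ this Laplace functional has the Poisson limit. With Pinsker's inequality we have:

**Theorem 1.** *For all $N$ and $g>0$, the relative entropy of the eigenvalues of (1) with respect to independent standard complex Gaussians is at most $\sqrt{2\pi}\,N^2/\sqrt g$. If $g/N^2\to\infty$, and $z$ is uniform in a fixed disc and independent of $M$, then the points $\sqrt Ne^{-|z|^2/2}(z_j-z)$ converge in law to the Poisson process of intensity $1/\pi$. If $g/N^4\to\infty$, the total variation distance between $p$ and $p_0$ tends to zero.*

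## IV. Singular Values, Eigenvalue Density

### A. The loop equation

Assume (2) from now on, and multiply $M$ by $(2g)^{1/4}$. The weight becomes $\exp(-\epsilon\mathrm{Tr}M^\dagger M-\frac12\mathrm{Tr}[M,M^\dagger]^2)$ with $\epsilon=\theta/N$, and the radius becomes $R=R_0/\sqrt\epsilon$.

Fix $\delta_0>0$ and let $z$ be uniform in $|z|\le(1-\delta_0)R$, independent of $M$. Probabilities refer to the pair $(M,z)$, and constants in $\lesssim$ may depend on $\delta_0$. Put
$$L=\log N,\qquad\rho=\theta^{1/3},\qquad\zeta=\epsilon|z|,\qquad\theta_z=\theta\,(1-|z|^2/R^2)^{3/2}.$$
Then
$$L^{500}\lesssim\rho\lesssim\sqrt NL^{-500},\qquad R^2\asymp N/\rho,\qquad\zeta\lesssim\theta/\sqrt{N\rho}\lesssim\sqrt\theta\,L^{-500}.\tag{9}$$

Write $A=M-z=U\Sigma V^\dagger$, with singular values $s_1<\dots<s_N$. Each pair of singular vectors is given a uniform common phase. Set
$$x_j=s_j^2,\quad\Lambda=\Sigma^2,\quad J=U^\dagger V,\quad P=J^\dagger\Lambda J,\quad Q=J\Lambda J^\dagger .$$
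Given $z$, the pair $(x,J)$ has density proportional to $\prod_{i<j}(x_i-x_j)^2e^{-S}$ with respect to Lebesgue and Haar measure, where
$$S=\epsilon\sum x_j+2\epsilon\,\mathrm{Re}\Big(z\sum s_jJ_{jj}\Big)+\frac12\sum_{i,j}(x_i-x_j)^2|J_{ij}|^2.\tag{10}$$
We call the second term the linear term. The third equals $\mathrm{Tr}\Lambda^2-\mathrm{Tr}\Lambda P$, and $\mathrm{Tr}\Lambda P=\mathrm{Tr}\Lambda Q$.

Let $G(t)=\sum(x_j+t)^{-1}$ and $n(t)=\#\{x_j\le t\}\le2tG(t)$. The vector field $\xi_t=\sum\frac{x_j}{x_j+t}\partial_{x_j}$ preserves the ordered chamber. Its divergence, including the Vandermonde factor, is $tG(t)^2$. Further $\xi_tS=\Theta_t+K_t$, with
$$\Theta_t=\epsilon\,\mathrm{Re}\sum_j\frac{x_j+zs_jJ_{jj}}{x_j+t}=\epsilon\,\mathrm{Re}\,\mathrm{Tr}\,MA^\dagger(AA^\dagger+t)^{-1},$$
$$K_t=t\sum_{i,j}\frac{(x_i-x_j)^2|J_{ij}|^2}{(x_i+t)(x_j+t)} .$$
For bounded $F$ with bounded $\xi_tF$, integration by parts gives
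$$E[W_tF+\xi_tF\mid z]=0,\qquad W_t=tG(t)^2-\Theta_t-K_t .\tag{11}$$

Put $\bar\Theta_t=\theta+\zeta\sum s_j/(x_j+t)\ge|\Theta_t|$ and $B_t=tG^2+\bar\Theta_t+K_t$. Each of $s_j$, $x_j$, $x_j+t$ and $x_i-x_j$ has logarithmic derivative at most $1/t$ along $\xi_t$. So $|\xi_tW_t|$ and $|\xi_tB_t|$ are at most $4B_t/t$. Taking $F=W_t/B_t$ gives $E[W_t^2/B_t]\le8/t$.

Let $t_0=\rho L^3$, and call the numbers $2^pt_0$, $p\in\mathbb Z$, dyadic. Since $B_t\ge\theta$, Markov's inequality and a geometric sum give, w.h.p.,
$$|W_t|\le(\theta t)^{-1/3}B_t\qquad\text{for all dyadic }t\ge L/\theta .\tag{12}$$
In particular $K_t\le2tG^2+2\bar\Theta_t$ and $tG^2\le2K_t+2\bar\Theta_t$ for these $t$.

### B. Counting singular values

Let
$$D=\tfrac12(AA^\dagger+A^\dagger A)=(X-\mathrm{Re}z)^2+(Y-\mathrm{Im}z)^2,$$
and define $n_D$ and $G_D$ from its eigenvalues. The Golden–Thompson inequality gives $\int\mathrm{Tr}\,e^{-D/t}d^2z\le\pi Nt$. Hence
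$$E\,n_D(t)\lesssim\rho t .\tag{13}$$
It follows that $EG_D(\rho)\lesssim\rho L$, so $G_D(\rho)\le\rho L^2$ w.h.p.

The diagonal entries of $D$ in the basis $V$ are $(x_j+P_{jj})/2$. By convexity,
$$G_D(t)\ge G(t)-\frac12\sum_j\frac{P_{jj}-x_j}{(x_j+t)^2}.$$
Averaging with the same inequality in the basis $U$ gives $G\le G_D+K_t/(2t^2)$. For $t\ge\rho$, Cauchy–Schwarz and (9) give $\bar\Theta_t\lesssim\theta(1+\sqrt{G/\rho})\lesssim\theta+tG^2$. So w.h.p., for dyadic $t\ge t_0$,
$$G(t)\le\rho L^2+C\left(G(t)^2/t+\theta/t^2\right).$$
Since $G(t)\le2G(2t)$ and $G(\infty)=0$, downward induction yields
$$G(t)\le3\rho L^2,\qquad K_t\lesssim t\rho^2L^4,\qquad\bar\Theta_t\lesssim\theta L\qquad(t\ge t_0\text{ dyadic}).\tag{14}$$

If $x_j\le t$ and $x_i>2t$, the coefficients of $|J_{ij}|^2$ and $|J_{ji}|^2$ in $K_t$ are at least $x_i/12$. For the same $t$, therefore,
$$\sum_{x_j\le t}(P_{jj}+Q_{jj})\le4t\,n(t)+12K_t\lesssim t^2\rho L^2 .\tag{15}$$
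For $t\le t_0$, split the pairs in $K_t$ according to whether $\min(x_i,x_j)\le t_0$:
$$K_t\le\sum_{x_j\le t_0}\frac{t\,(P_{jj}+Q_{jj})}{x_j+t}+\frac{4t}{t_0}K_{t_0}\lesssim\theta L^8 .\tag{16}$$

For any $t<T$ the definitions give
$$\bar\Theta_t-\bar\Theta_T\le\zeta\int_t^T\frac{G(u)}{\sqrt u}du,\qquad|\Theta_t-\Theta_T|\le\epsilon TG(T)+\bar\Theta_t-\bar\Theta_T .\tag{17}$$
Let $\Gamma$ be the maximum of $\sqrt t\,G(t)$ over dyadic $t\in[L/\theta,t_0]$. Equations (12), (14), (16) and (17) give $\Gamma^2\lesssim\theta L^8+\zeta L\Gamma$. Thus w.h.p.
$$G(t)\lesssim L^4\sqrt{\theta/t}\qquad(L/\theta\le t\le t_0).\tag{18}$$

We now evaluate $\Theta_t$. By the min-max principle, $n(u)\le n_D(2u)+\mathrm{Tr}[M,M^\dagger]^2/(4u^2)$. In the present units (6) bounds the mean of this trace by $N^2$. With (9) and (13) we get $En(u)\lesssim\rho u$ for $u\ge u_1=R^2L^{-6}$, and so
$$EG(u)\lesssim\rho\log(2R^2/u)\qquad(u_1\le u\le R^2).\tag{19}$$

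Use (17) with $T=\delta R^2$ and $t\ge1/(L\theta)$. By (14), (18) and the monotonicity of $uG(u)$, the range $u\le u_1$ contributes $O(\zeta L^5\sqrt\theta+\zeta\rho R/L)=o(\theta)$ w.h.p. By (19), the remaining terms have mean $O(\theta\sqrt\delta\log(2/\delta))$.

For fixed $\delta$, the resolvent identity makes $\Theta_T/\theta$ Lipschitz in $M/R$ for the norm $N^{-1/2}\|\cdot\|_2$. By (7) it is asymptotic to
$$\mathrm{Re}\int\frac{w\,\overline{(w-z/R)}}{|w-z/R|^2+\delta}\,h(w)\,d^2w .$$
As $\delta\to0$ this tends to the $h$-mass of $\{|w|>|z|/R\}$, which is $\theta_z/\theta$. Also $\bar\Theta_{R^2}\lesssim\theta$. We conclude that, uniformly for $1/(L\theta)\le t\le t_0$,
$$(\Theta_t-\theta_z)/\theta\to0\ \text{in probability},\qquad\bar\Theta_t/\theta\ \text{is tight}.\tag{20}$$

For dyadic $t\in[L^{30}/\theta,t_0]$ we have $B_t\lesssim\theta L^8$, so $W_t=o(\theta)$ by (12). Since $K_t\ge0$, this gives $tG(t)^2\gtrsim\theta$. Insert it in $G(t)\le n(u)/t+2G(u)$ with $t=uL^{-10}$. Together with (18) we get, w.h.p.,
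$$L^{-5}\sqrt{\theta u}\lesssim n(u)\lesssim L^4\sqrt{\theta u}\qquad(L^{41}/\theta\le u\le t_0).\tag{21}$$

Fix the parameters
$$r=\lfloor L^{200}\rfloor,\qquad k=\lfloor\rho^2L^{-23}\rfloor,\qquad\beta=\rho L^{12}.$$
Then (21) implies
$$\frac{j}{L^4\sqrt\theta}\lesssim s_j\lesssim\frac{L^5j}{\sqrt\theta}\quad(r\le j\le k),\qquad\rho L^{-54}\lesssim x_k\lesssim\rho L^{-36}.\tag{22}$$

### C. A norm bound

Write $P_{[j]}$ for the upper left $j\times j$ corner of $P$, and similarly for other matrices. We show that w.h.p.
$$\|P_{[k]}\|\le\beta,\qquad\|Q_{[k]}\|\le\beta .\tag{23}$$

By (21), at least $c\rho^2L^{-7/2}$ indices have $\rho L^{-16}<x_l\le t_0$. By (15), one of them has $P_{ll}\le\beta/8$.

Condition on $z$ and $x$. Fix $l$ with $x_l\ge\max(18x_k,\rho L^{-16})$, and a unit vector $w\in\mathbb C^k$. Consider the event
$$\|P_{[k]}\|>\beta,\qquad w^\dagger Pw\ge\tfrac12\|P_{[k]}\|,\qquad P_{ll}\le\beta/8 .$$
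The reflection $O=1-(w-e_l)(w-e_l)^\dagger$ exchanges $w$ and $e_l$, and $J\mapsto JO$ preserves Haar measure. The matrix $O\Lambda O-\Lambda$ equals $x_l(ww^\dagger-e_le_l^\dagger)$ plus a remainder. The remainder is supported on $\mathbb C^k\oplus\mathbb Ce_l$, with rank at most two and norm at most $x_k$. On the event, the reflection therefore lowers $S$ by at least
$$x_l(w^\dagger Pw-P_{ll})-2x_k(\|P_{[k]}\|+P_{ll})-4\zeta s_l\ \ge\ \frac{x_l\beta}4-4\zeta s_l\ \ge\ \frac{\rho^2}{5L^{4}}.$$
The event thus has probability at most $e^{-\rho^2L^{-4}/5}$. Summing over $l$, and over a $\frac14$-net of at most $9^{2k}$ vectors $w$, proves the bound for $P$. Left multiplication by $O$ proves it for $Q$.

### D. The smallest singular values

Let $y=(1/(\theta_zx_j))_{j\ge1}$, padded with zeros. We show that $y$ converges in law in $\ell^1$, to the same limit as for a Ginibre matrix at $z=0$. The loop equations will be shown to determine the limit. This principle, and systems like (25), appear in [16].

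Take $t=\tau/\theta_z$ with $\tau>0$ fixed. In (16), use (23) for $j\le k$ and (15) for $j>k$. This gives $K_t\lesssim\rho L^{17}=o(\theta)$ w.h.p.

Let $\chi=\chi_0((K_t+\bar\Theta_t)/(\kappa_N\theta))$, where $\chi_0$ is a smooth cutoff equal to 1 on $[0,1]$ and 0 beyond 2. If $\kappa_N\to\infty$ slowly enough, (20) gives $\chi=1$ w.h.p. and
$$E\,\chi|K_t+\Theta_t-\theta_z|=o(\theta),\qquad E|\xi_t\chi|=o(\theta).$$
So for $|F|\le1$, equation (11) becomes
$$E\left[\chi\,(tG^2F+\xi_tF)/\theta_z\right]=EF+o(1).\tag{24}$$

Put $\hat G(\tau)=G(t)/\theta_z$. The case $F=1$ shows that $\limsup\Pr(\tau\hat G^2\ge v)\le1/v$. Now $y_1\ge1/\tau$ forces $\tau\hat G^2\ge1/(4\tau)$, and $\sum_{j>q}y_j\le2\hat G$ whenever $q\ge2\tau\hat G$. Taking $\tau$ small in the first fact and large in the second shows that $y$ is tight in $\ell^1$.

Let $\psi(\tau)=\prod_j(1+\tau y_j)^{-1}$ and $F=\psi(\tau_1)\cdots\psi(\tau_p)$, and take $\tau=\tau_1$. Direct differentiation gives $(tG^2F+\xi_tF)/\theta_z=\mathcal DF$, where
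$$\mathcal D=\tau_1\partial_1^2+\sum_{i\ne1}\frac{\tau_i(\partial_1-\partial_i)}{\tau_1-\tau_i}.$$
The function $F$ is analytic and bounded by 1 for $\mathrm{Re}\,\tau_i>0$, so its derivatives are locally bounded. For any subsequential limit of $y$, the function $\Psi_p=EF$ therefore satisfies
$$\mathcal D\Psi_p=\Psi_p .\tag{25}$$
It is symmetric, continuous on $[0,\infty)^p$, and reduces to $\Psi_{p-1}$ on the boundary. It vanishes at infinity, because a bounded decreasing solution of $\tau\Psi_1''=\Psi_1$ tends to zero.

These properties determine $\Psi_p$ by induction. If two solutions differed, their difference, suitably signed, would have a positive interior maximum. At that point the terms of $\mathcal D$ with $\tau_i\ne\tau_1$ vanish. Those with $\tau_i=\tau_1$ become $\frac12\tau_i(\partial_1-\partial_i)^2$ and are nonpositive, as is $\tau_1\partial_1^2$. This contradicts (25). The moments $\Psi_p$ determine the law of $\psi$, and hence that of $y$.

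For a Ginibre matrix at $z=0$, equation (11) holds with $\epsilon=1$, $\theta_z=\theta=N$, $K_t=0$ and $\Theta_t=N-tG$. It gives $E\,tG^2\le N$, so $\Theta_t/N\to1$ for $t=\tau/N$. The same argument applies, and the limit is the same.

### E. The density

We have $\log\det(A^\dagger A+\delta R^2)-\log|\det A|^2=\int_0^{\delta R^2}G(u)\,du$. The range $u\le u_1$ contributes $o(N)$ in probability, by (14), (18) and the tightness of $G(0)/\theta$. The rest has mean $O(N\delta\log(2/\delta))$ by (19).

With (7), it follows that $N^{-1}\log|\det(A/R)|$ converges in probability to the logarithmic potential of $h$ at $z/R$. These potentials are tight in $L^2_{\rm loc}$, because $\mathrm{Tr}M^\dagger M/(NR^2)$ is tight. As in [17], they then converge in $L^1$ on compact subsets of the unit disc. Taking Laplacians, and noting that $h$ has all its mass in this disc, shows that the eigenvalue distribution of $M/R$ tends to $h$.

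## V. Level Statistics at Moderate Penalty

The eigenvalues of $M-z$ are the zeros in $\lambda$ of $\det(\Sigma-\lambda J)$. It remains to understand $J$.

### A. Upper bounds on $J$

Condition on $z$, $x$ and the orbit of $J$ under $J\mapsto W_1^\dagger JW_2$, where $W_1,W_2\in SU(k)$ act on the first $k$ coordinates. Then $(W_1,W_2)$ has density proportional to $e^{-S}$ with respect to Haar measure. The norms in (23) vary by at most $x_k$ along an orbit, so w.h.p. they are at most $2\beta$ on the whole orbit.

Differentiating (10) twice bounds the Hessian of $S$, in the Hilbert–Schmidt metric, by
$$C(x_k\beta+x_k^2+\zeta s_k)=o(k).$$
The Ricci curvature of $SU(k)$ is $k/2$. By the Bakry–Émery criterion [18], 1-Lipschitz functions have variance $O(1/k)$ and tails $2e^{-cku^2}$ about their means. This remains true if $W_1$ is fixed, or if summands of the linear term are multiplied by numbers in $[0,1]$.

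The conditional mean of $J_{[k]}$ is diagonal, since $S$ is invariant under conjugation of $J$ by diagonal unitaries. To bound $EJ_{ll}$, let $l'=1$ if $l>1$, and $l'=2$ otherwise. Multiply the summands $l$ and $l'$ of the linear term by $v\in[0,1]$. At $v=0$ the columns $l$ and $l'$ can be given opposite phases without changing $S$, so column $l$ has mean zero. The $v$-derivative of $EJ_{ll}$ is a covariance, of size $O(\zeta s_{\max(l,2)}/k)$. Hence $\|EJ_{[j]}\|\le j/k$ for $r\le j\le k$, by (9) and (22).

Apply the tail bound to $w^\dagger Jw'$, with $w,w'$ in $\frac14$-nets of the unit sphere of $\mathbb C^j$. It follows that w.h.p.
$$\|J_{[j]}\|^2\lesssim j/k\qquad(r\le j\le k).\tag{26}$$
With $W_1$ fixed, the same mean and variance bounds apply to the first column $Je_1$. For any fixed matrix $H\ge0$ they give
$$E\,(Je_1)^\dagger H(Je_1)\lesssim\mathrm{Tr}H/k .\tag{27}$$

### B. A lower bound on $J_{11}$

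Take a dyadic $t_1\asymp\rho L^{13}$ and let $m=n(t_1)\lesssim\rho^2L^{15}$. Let $\eta$ be the projection of $Je_1$ on the coordinates $2,\dots,m$. By (23) and (26), w.h.p.
$$|\eta|^2\ge1-|J_{11}|^2-P_{11}/t_1\ge\tfrac12 .$$
Put $\omega=\eta/|\eta|$ and $\omega'=(\Lambda-\omega^\dagger\Lambda\omega)\omega$. The vector $\omega'$ is orthogonal to $e_1$ and $\omega$.

Let $Q'$ be $Q$ with $x_1,\dots,x_k$ replaced by zero. It does not depend on $W_2$, and $Q'\le Q\le Q'+x_k$. Use (27) to estimate $\eta^\dagger Q'\eta$ and $(\Lambda\eta)^\dagger Q'(\Lambda\eta)$, and bound the traces by (15) at $t_1$. Since $t_1^2\rho L^2/k\asymp\rho L^{51}$, we get w.h.p.
$$q_1:=Q_{11}+\omega^\dagger Q\omega\lesssim\rho L^{52},\qquad q_2:=\omega'^\dagger Q\omega'\lesssim t_1^2\rho L^{52}.$$

Now let the copy of $SU(2)$ that acts on the plane of $e_1$ and $\omega$ multiply $J$ from the left. This preserves the line $\mathbb C\omega$ and the numbers $q_1$, $q_2$ and $|J_{11}|^2+|\eta|^2$. Each orbit is a 3-sphere, parametrized by $(J_{11},\eta)$. The conditional density on it is proportional to $|\eta|^{2(m-2)}e^{-S}$.

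To verify this density, first condition on the left $U(m)$-orbit. Factor a Haar element of $U(m)$ as the element of this $SU(2)$ with the same first column, times an independent Haar element of $U(m-1)$. Then $|\eta|^{2(m-2)}$ is the Jacobian for fixing the complex line of $\eta$ in $\mathbb C^{m-1}$.

For a unit generator $\Omega$ of this $SU(2)$,
$$|\mathrm{Tr}\,Q[\Omega,[\Omega,\Lambda]]|\lesssim t_1q_1+\sqrt{q_1q_2}\lesssim\rho^2L^{65}.$$
The linear term has Hessian $O(\zeta\sqrt{t_1})$. The logarithm of the Jacobian has Hessian $O(m)$ where $|J_{11}|\le\frac14$. In that region the log-density therefore has Hessian at most $d^{-2}$ in norm, with $d=\rho^{-1}L^{-33}$.

By Jensen's inequality, the density at any point of $\{|J_{11}|\le d/L\}$ is at most a constant times its average over the surrounding ball of radius $d$. This set is a tube about a great circle, and it fills a fraction $O(L^{-2})$ of any such ball. Its probability is thus $O(L^{-2})$. So w.h.p.
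$$|J_{11}|^2\gtrsim L^{-91}/k .\tag{28}$$

### C. The characteristic polynomial

Condition now on $z$, $x$ and the orbit of $J$ under $U(r)\times U(r)$. W.h.p. $S$ varies on this orbit by $O(rx_r\beta+\zeta rs_r)=o(1)$. So the conditional law of $(W_1,W_2)$ is within $o(1)$ of Haar measure in total variation.

The number $\gamma=\|J_{[r]}\|_2/r$ is constant on the orbit, and the Haar mean of $|J_{11}|^2$ is $\gamma^2$. Markov's inequality, (26) and (28) give, w.h.p.,
$$L^{-92}/k\lesssim\gamma^2\lesssim1/k .\tag{29}$$

Put $\lambda=w/(\gamma\sqrt{\theta_z})$ with $|w|\le L$, so that $|\lambda|\lesssim L^{47}\sqrt{k/\theta}$. Let the subscript $>$ denote indices above $r$. Divide these into blocks $(j,2j]$ with $j=2^pr$, and a last block $(j,N]$ with $k/2<j\le k$.

By (22) and (26), the blocks of $\Sigma^{-1/2}J\Sigma^{-1/2}$ between scales $j\le j'$ have norm $O(L^4\sqrt{\theta/(kj)})$. For the last block we use $\|J\|=1$. Summing over blocks,
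$$\|\lambda\Sigma_>^{-1/2}J_{>>}\Sigma_>^{-1/2}\|\lesssim L^{52}/\sqrt r=o(1).$$
In the same way, the squared norms of $J_{[r]>}\Sigma_>^{-1/2}$ and $\Sigma_>^{-1/2}J_{>[r]}$ are $O(L^5\sqrt\theta/k)$. Thus $\Sigma_>-\lambda J_{>>}$ is invertible, and
$$\mathcal J(w)=\gamma^{-1}\left(J_{[r]}+\lambda J_{[r]>}(\Sigma_>-\lambda J_{>>})^{-1}J_{>[r]}\right)$$
is analytic for $|w|\le L$, with
$$\|\mathcal J(0)\|_2=r,\qquad\|\mathcal J(0)\|\lesssim L^{46}\sqrt r=o(r),\qquad\|\mathcal J(w)-\mathcal J(0)\|_2\lesssim L^{98}\sqrt r=o(r).\tag{30}$$

Along the orbit, $\mathcal J$ becomes $W_1^\dagger\mathcal JW_2$. By the Schur complement formula, the rescaled eigenvalues in $|w|\le L$ are exactly the zeros of
$$f(w)=\det\left(1-w\,\mathrm{diag}(\sqrt{y_1},\dots,\sqrt{y_r})\,W_1^\dagger\mathcal J(w)W_2\right).\tag{31}$$

Consider (31) for deterministic data with $r\to\infty$. Suppose that $y$ converges in $\ell^1$, that $\mathcal J$ obeys the normalization and the two $o(r)$ bounds of (30), and that $W_1,W_2$ are independent and Haar distributed. We claim that $f$ converges in law, locally uniformly, to a random entire function whose law depends only on the limit of $y$.

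Expand $f$ in principal minors, indexed by $\mathcal S\subset\{1,\dots,r\}$. Invariance under diagonal phases makes distinct terms orthogonal. All $p\times p$ minors of $W_1^\dagger\mathcal JW_2$ have the same second moment. By Cauchy–Binet it equals
$$\mathsf e_p(\mathcal J^\dagger\mathcal J)\Big/\binom rp^2\le(4e^2)^p\,p!\,,$$
where $\mathsf e_p$ is the elementary symmetric function of the eigenvalues. The terms with $\mathcal S\not\subset\{1,\dots,q\}$ therefore have total second moment at most
$$\Big(\sum_{j>q}y_j\Big)\sum_{p\ge1}(4e^2|w|^2)^p\,p!\,\mathsf e_{p-1}(y).$$
Convergence in $\ell^1$ gives $\prod(1+ty_j)\le C_\delta e^{\delta t}$ for every $\delta>0$. Hence $\mathsf e_p(y)\le C_\delta(e\delta)^p/p!$. So the displayed bound tends to zero as $q\to\infty$, uniformly in $r$. By Cauchy's formula, the discarded terms are also small in supremum norm on compact sets.

The remaining terms involve only a $q\times q$ corner. There the contribution of $\mathcal J(w)-\mathcal J(0)$ vanishes in mean square, by (30). The corner of $W_1^\dagger\mathcal J(0)W_2$ is asymptotically distributed as $\Xi_1^\dagger\mathcal J(0)\Xi_2/r$, with independent standard complex Gaussian $r\times q$ matrices $\Xi_i$. Given $\Xi_2$, its rows are independent Gaussians with covariance $\Xi_2^\dagger\mathcal J(0)^\dagger\mathcal J(0)\Xi_2/r^2$. The mean of this covariance is the identity, and its entries have variance at most $\|\mathcal J(0)\|^2/r^2\to0$. The corner thus tends to a standard Gaussian matrix, which proves the claim.

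Since $f(0)=1$, Hurwitz's theorem gives convergence of the zeros. By section IV D and Skorokhod's representation, the rescaled eigenvalues of $M$ converge to a process determined by the limiting law of $y$.

The eigenvalues of a Ginibre matrix are also the zeros of a function (31), with $r=N$ and $\mathcal J=\sqrt N\cdot1$. Its sequence $y$ has the same limiting law. The two limit processes therefore coincide. As $\delta_0$ was arbitrary, we obtain in the units of (1):

**Theorem 2.** *Assume (2), and let $R_0=(3\pi N/(4\sqrt g))^{1/3}$. The eigenvalue distribution of $M/R_0$ converges weakly in probability to the hemisphere law $h$.*

*Let $z$ be uniform in $|z|<R_0$ and independent of $M$. Let $u_j,v_j$ be the left and right singular vectors of $M-z$, starting from the smallest singular value, and set*
$$\sigma^2=N\Big(1-\frac{|z|^2}{R_0^2}\Big)^{3/2}\frac1{r^2}\sum_{i,j\le r}|u_i^\dagger v_j|^2,\qquad r=\lfloor(\log N)^{200}\rfloor .$$
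*Then the points $\sigma(z_j-z)$ converge in law to the Ginibre process. Moreover, w.h.p. $(\log N)^{-70}\le\sigma^2R_0^2/N\le(\log N)^{24}$.*

The unfolding can also be done from the eigenvalues alone. In the Ginibre process, the distance from the origin to the $K$th nearest point is asymptotic to $\sqrt K$. So if $K\to\infty$ slowly enough, $\sigma$ may be replaced by $\sqrt K$ divided by the distance from $z$ to its $K$th nearest eigenvalue.

## VI. Conclusion

The ensemble (1) has two phases, summarized in Table I. Cubic repulsion persists long after the matrices have become normal on the macroscopic scale, which happens once $gN\to\infty$. It is lost when the mean of $\mathrm{Tr}[M,M^\dagger]^2$, roughly $\theta^2$, tends to zero. Imposing normality through the commutator and imposing it through the induced metric of [3] therefore lead to different local statistics. Our results concern the equilibrium measure (1), and do not describe the gradient descent used in [3].

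Three questions are left open. The first is the window between $N^2/(\log N)^{3000}$ and $N^2$; at $g\asymp N^2$ we expect a family of intermediate processes. The second is whether $\sigma^2$ can be replaced by the deterministic value $\pi Nh(z/R_0)/R_0^2$. The third is whether the limits hold at every bulk point, rather than at a typical one.

**Table I.** The two phases of (1), with $L=\log N$.

| Penalty | Limit near a typical point | Unfolding | Spacing density of the limit at small $s$ |
|---|---|---|---|
| $L^{3000}/N\le g\le N^2/L^{3000}$ | Ginibre | $\sigma$, sample-dependent | $2s^3$ |
| $g/N^2\to\infty$ | Poisson | deterministic | $2s$ |

## References

[1] J. Ginibre, J. Math. Phys. **6**, 440 (1965).

[2] R. Grobe, F. Haake and H.-J. Sommers, Phys. Rev. Lett. **61**, 1899 (1988).

[3] G. Oas, *Universal cubic eigenvalue repulsion for random normal matrices*, arXiv:cond-mat/9610073.

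[4] Y. Ameur, H. Hedenmalm and N. Makarov, Duke Math. J. **159**, 31 (2011).

[5] A. Maltsev and M. Osman, arXiv:2310.11429.

[6] I. Afanasiev, M. Shcherbina and T. Shcherbina, arXiv:2405.00617.

[7] J. Hoppe, Ph.D. thesis, MIT (1982); V. Kazakov, I. Kostov and N. Nekrasov, Nucl. Phys. B **557**, 413 (1999).

[8] D. Berenstein, M. Hanada and S. Hartnoll, *Multi-matrix models and emergent geometry*, arXiv:0805.4658.

[9] V. Filev and D. O'Connor, *Multi-matrix models at general coupling*, arXiv:1304.7723.

[10] A. Guionnet and É. Maurel-Segala, *Matrix models at low temperature*, arXiv:2210.05239.

[11] J. Feinberg, R. Riser, R. Scalettar and A. Zee, *Flowing to normality and the fate of the single ring theorem*, arXiv:2606.15791.

[12] M. Moshe, H. Neuberger and B. Shapiro, Phys. Rev. Lett. **73**, 1497 (1994).

[13] P. Bourgade and G. Dubach, arXiv:1801.01219.

[14] D. Cordero-Erausquin, Arch. Ration. Mech. Anal. **161**, 257 (2002).

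[15] Y. Brenier, Comm. Pure Appl. Math. **44**, 375 (1991); R. McCann, Adv. Math. **128**, 153 (1997).

[16] P. Bourgade and J. Huang, *Loop equations characterize random matrix statistics*, preprint; R. Muirhead, Ann. Math. Statist. **41**, 991 (1970).

[17] T. Tao and V. Vu, Ann. Probab. **38**, 2023 (2010).

[18] G. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge, 2010), section 4.4.

The truncated minor expansion in section V C follows an idea of C. Bordenave, D. Chafaï and D. García-Zelada, Probab. Theory Relat. Fields **182**, 1163 (2022).
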